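# Structural Identification under Heredity in the Two-Way ANOVA Model with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle results for collapsing factor levels in the presence of interactions typically let every cell be replicated many times. This paper allows any two-way design, including one that is unreplicated, mostly empty or disconnected. The errors are normal with known variance. The table of cell means obeys heredity for every choice of reference levels, and its distinct entries differ by between $\Delta$ and $(K-1)\Delta$, where $\Delta$ and $K$ are given. We show that in this setting a structure that can be verified can also be found. Suppose an analyst who is told the true table can test it against all competing structures of no greater size, at a noise level inflated by a factor of order $K^6$. Then a single procedure, which is not told the table, recovers the structure with the same error probability and on that event equals the oracle least squares estimator. This holds for each design and each table separately, and for fixed $K$ the procedure runs in polynomial time. Unless NP = RP, no such procedure exists if heredity is required for only one choice of reference levels, or if there are three factors.

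# 1 Introduction

An experimenter with two categorical predictors usually wants to know which factors matter and which of their levels can be treated as the same. Bondell and Reich (2009) answered both questions at once in the additive model by penalizing pairwise differences. Related additive methods were studied by Gertheiss and Tutz (2010), Maj-Kańska, Pokarowski and Prochenka (2015) and Stokell, Shah and Tibshirani (2021). Post and Bondell (2013) introduced GASH-ANOVA for the interaction model. It rests on a heredity principle: two main effects should be equal only when the two levels also share all their interactions. They proved an oracle property for a fixed table with growing replication. For the unreplicated case they suggested an unweighted estimator, without a guarantee.

This leaves a basic question. For the design that was actually run, and the table that is actually true, can the structure be identified, and can the answer be computed? When the factors have many levels, most cells may be empty and the others may hold one noisy observation. The saturated least squares fit, from which adaptive weights and post hoc tests are built, is then unavailable or uninformative.

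Two lines of work address parts of this question. Biclustering theory treats an unknown block table that is fully observed or sampled at random (Gao, Lu, Ma and Zhou, 2016; Han, Luo, Wang and Zhang, 2022). There is evidence in that setting of gaps between what is statistically possible and what is computable (Even, Giraud and Verzelen, 2025). Synchronization theory allows general measurement graphs, but measurements depend on the labels through a known group operation. Chen, Suh and Goldsmith (2016) gave minimum cut conditions for maximum likelihood recovery. Abbe, Bandeira, Bracher and Singer (2014) and Cifuentes and Li (2026) gave conditions for semidefinite relaxations to be exact. Guruswami, Hsieh, Kothari and Manohar (2023) combined such a relaxation with a graph decomposition. In ANOVA the table is unknown and need have no symmetry. Identifiability then depends on the design and the table together, and connectivity of the design is not even necessary.

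This paper gives an answer for each design and each hereditary table, with normal errors of known variance and given bounds on the differences between cell means. The procedure is called LASH-ANOVA, for Linking And Settling using Heredity. We define a signal strength $s_\delta(\mu)$ for the table $\mu$ in the given design. If it is below $\sigma/2$, no test can separate $\mu$ from its rivals, even one constructed with knowledge of $\mu$. If it is above a constant multiple of $K^6\sigma$, the procedure finds the structure. The ratio of the two thresholds does not depend on the design, the numbers of levels or the error probability. To our knowledge, no such guarantee was previously available for a polynomial time method with an unknown table and an arbitrary design. We also show that heredity, which was proposed for the sake of interpretation, is what makes the computation possible.

Section 2 sets out the model and the benchmark. Section 3 describes the procedure and considers unreplicated designs. Section 4 states the main theorem, and section 5 treats computation and its limits. Section 6 is a discussion, and the proofs are in the appendix.

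# 2 Notation and Heredity

## 2.1 Notation

Factors A and B have $a$ and $b$ levels. Cell $(i,j)$ contains $n_{ij}\ge0$ runs, and $N=\sum n_{ij}\ge1$. A run $e$ in cell $(i,j)$ has response

$$y_e=\mu_{ij}+\epsilon_e,$$

where the $\epsilon_e$ are independent $N(0,\sigma^2)$. We view the design as a multigraph whose vertices are the $a+b$ levels and whose edges are the runs. For a table $\nu$, write $\|\nu\|^2=\sum n_{ij}\nu_{ij}^2$.

Levels of A with identical rows of $\mu$ form a *class*, and likewise for B. The two partitions into classes are the *structure* of $\mu$. A factor is unimportant exactly when it has one class. We write $\mu_{ij}=T(z_i,z_j)$, where $z$ gives the class of each level and $T$ is the collapsed table. The number of entries of $T$ is denoted by $df(\mu)$.

## 2.2 Heredity

In reference level coding, with $j$ the reference level of B, the main effect difference between levels $i$ and $i'$ of A is $\mu_{ij}-\mu_{i'j}$. Heredity says that the two rows are identical if this difference vanishes. Since the reference level is a matter of convention, we require this for every choice of it.

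Thus $\mu$ is *hereditary* if any two rows are either identical or different in every column, and the same holds for columns. Equivalently, no value is repeated within a row or a column of $T$. Almost every collapsed table has this property, and ties in other positions are allowed. It is stronger than heredity for one fixed reference. For example, the simulation tables of Post and Bondell (2013) have only the weaker property. Theorem 2 shows that the weaker property is not enough.

For $\Delta>0$ and an integer $K\ge2$, let $\mathcal H$ be the set of hereditary tables in which any two distinct entries differ by at least $\Delta$ and at most $(K-1)\Delta$. Such a table has at most $K$ classes per factor. The classes may have any sizes.

## 2.3 The Verification Benchmark

Fix $\delta\in(0,1/4]$. A *rival* of $\mu$ is a table $\nu\in\mathcal H$ with a different structure and $df(\nu)\le df(\mu)$. We call $\mu$ *$\delta$-verifiable at noise level $\sigma$* if some test accepts with probability at least $1-\delta$ under $\mu$ and at most $\delta$ under every rival. The test may depend on $\mu$ and may use unlimited computation.

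A *reassignment* on a nonempty set $U$ of levels moves each level of $U$ to another existing class of its factor and keeps $T$. The resulting table lies in $\mathcal H$, and it is a rival if its structure has changed. Call a family $\nu_1,\dots,\nu_q$ of rivals *admissible* if either $q=1$ or its members are reassignments on disjoint sets. Define

$$s_\delta(\mu)=\inf_{\text{admissible families}}\ \frac{\max_{k\le q}\|\nu_k-\mu\|}{\sqrt{\log(q/\delta)}}. \tag{1}$$

The infimum is $\infty$ if $\mu$ is constant, since there are then no rivals.

# 3 LASH-ANOVA

## 3.1 Method

A graph has *resistance diameter* at most $\rho$ if

$$\{f(v)-f(v')\}^2\le\rho\sum_{\text{edges }e}\{f(e^+)-f(e^-)\}^2$$

for all real functions $f$ and all vertices $v,v'$. Here $e^-$ and $e^+$ are the ends of $e$ in an arbitrary orientation. Taking $f$ to be an indicator shows that every cut then has at least $1/\rho$ edges.

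We use the following consequence of Theorem 3 of Alev, Anari, Lau and Oveis Gharan (2018). There is a universal $C_0\ge1$ such that every loopless multigraph with $q$ vertices and $W\ge1$ edges has an induced subgraph, on at least two vertices, with resistance diameter at most $C_0q/W$. It can be found in polynomial time.

For a sufficiently large universal constant $C_1$, put

$$u=C_1K^8\sigma^2/\Delta^2,\qquad \lambda=C_1K^3\sigma^2\log(1/\delta),\qquad \gamma=\Delta^2/3,\qquad L_q=\log(q/\delta).$$

**Step 1: Splitting.** Draw a standard normal vector $Z$ and set $y'=y+\sigma Z$ and $y''=y-\sigma Z$. These are independent data sets with error variance $2\sigma^2$, as in Rasines and Young (2023).

**Step 2: Templates.** A *template* $R$ is an array with at most $K$ rows and $K$ columns, whose entries are multiples of $\Delta/4$ within $2K\Delta$ of the average of $y'$. A *labeling* $\phi$ assigns a row of $R$ to each level of A and a column to each level of B. The *cost* of a run $e$ in cell $(i,j)$ is $\{y'_e-R(\phi_i,\phi_j)\}^2$.

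**Step 3: Search.** This step is carried out for each template. At any time some levels are *settled*, with fixed labels, and the rest are partitioned into $q$ active groups. Each group carries a list of at most $K$ labelings of its own levels, any two of which disagree at every level of the group. Initially each level is a group and its list contains all its labels.

A run is *open* if it joins two different active groups. Let $W$ be the number of open runs. While $q>8K$, perform one of the following moves.

*Link, if $W\ge quL_q$.* In the multigraph of groups and open runs, find an induced subgraph $H$ on at least two vertices with resistance diameter at most $\rho=C_0/(uL_q)$. Choose a root $v_0$ of $H$. Let $c_e(k,l)$ be the cost of $e$ when the groups $e^-$ and $e^+$ use list entries $k$ and $l$. For each entry $k_0$ of the root's list, solve the following problem in vectors $x_0,x_{vk}$ to within $\gamma/(10\rho)$ of its optimum:

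$$\text{minimize}\quad\sum_{e\in H}\sum_{k,l}c_e(k,l)\langle x_{e^-k},x_{e^+l}\rangle \tag{2}$$

$$\text{subject to}\quad |x_0|=1,\quad \sum_kx_{vk}=x_0,\quad \langle x_{vk},x_{vk'}\rangle=0\ \ (k\ne k'),\quad \langle x_{e^-k},x_{e^+l}\rangle\ge0,\quad x_{v_0k_0}=x_0 .$$

This is the usual semidefinite relaxation for unique games (Khot, 2002), with one label pinned. Give each group $v$ the entry $k$ that maximizes $|x_{vk}|$. This yields at most $K$ labelings of the union of the groups in $H$. Go through them in order of increasing cost on $H$, keeping a labeling only if it disagrees on every group with all those already kept. The union becomes one group, with the kept labelings as its list.

*Settle, if $W<quL_q$.* Call a group *light* if it meets at most $4uL_q$ open runs. More than half the groups are light. The *score* of a list entry is the total cost of the runs that meet the group and are not open. The *margin* of a group is the gap between its two smallest scores, or $\infty$ if its list has one entry. Take the light group with the largest margin and settle its levels according to its best entry.

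Each move reduces $q$. Once $q\le8K$, form all combinations of the remaining list entries with the settled labels. Each combination partitions the levels of both factors, and so gives a candidate structure.

**Step 4: Selection.** Pool the candidates from all templates, and add the structure with one class per factor. Among tables $\nu\in\mathcal H$ with a candidate structure, minimize

$$\sum_e(y''_e-\nu_e)^2+\lambda\,df(\nu), \tag{3}$$

where $\nu_e$ is the entry in the cell of $e$. Report the structure of the minimizer, and refit it to $y$ by least squares.

## 3.2 Interactions in the Unreplicated Case

The theory below requires $s_\delta(\mu)/\sigma$ to be large. The next result shows that this needs neither replication nor a complete design.

**Proposition 1:** Let $\mu\in\mathcal H$. Suppose there are sets $I$ and $J$ of levels of A and B that contain at least $m\ge1$ levels from every class, and that every cell of $I\times J$ has a run. Let $d$ be the edge connectivity of the design. If all entries of $T$ are distinct, $d$ may instead be the smallest number of runs at a level. Then

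$$s_\delta(\mu)^2\ge\frac{\Delta^2}{4}\min\left\{\frac{m}{\log(1/\delta)},\ \frac{d}{\log\{(a+b)/\delta\}}\right\}.$$

For fixed $K$, $\delta$ and $\Delta/\sigma$, it is therefore enough to have such a complete corner of bounded size and $d$ of order $\log(a+b)$. When $a=b$, this can be arranged with one run in each of $O(a\log a)$ of the $a^2$ cells. When the entries of $T$ are distinct, the design may even consist of many small trials that share no levels.

# 4 Theoretical Properties

The *oracle estimator* is the least squares fit of the true structure. It averages $y$ over each observed block of the collapsed table.

**Theorem 1:** There is a universal constant $C$ such that the following hold for every design, every $\mu\in\mathcal H$ and every $\delta\in(0,1/4]$.

a) If $s_\delta(\mu)\ge CK^6\sigma$, then with probability at least $1-\delta$ LASH-ANOVA reports the true structure, and hence equals the oracle estimator.

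b) If $\mu$ is $\delta$-verifiable at noise level $\sigma$, then $s_\delta(\mu)\ge\sigma/2$.

Consequently, if $\mu$ is $\delta$-verifiable at noise level $2CK^6\sigma$, then at noise level $\sigma$ LASH-ANOVA finds its structure with probability at least $1-\delta$.

An estimator that is correct with probability $1-\delta$ at $\mu$ and at all its rivals provides a test, so part b) applies to every such estimator. The comparison is made at the given design and table, rather than at a least favorable pair.

If the condition in a) holds along a sequence of designs with $\delta\to0$, the estimator coincides with the oracle estimator with probability tending to one. Normal theory intervals for estimable contrasts in the selected model then have their nominal coverage in the limit. The numbers of levels may grow at any rate, and no cell needs a second run.

# 5 Computation and Tuning

The inputs are $\sigma$, $\Delta$, $K$ and $\delta$. The quantity (1) never has to be computed. There are at most $K^2(16K+1)^{K^2}$ templates. Each requires at most $K(a+b)$ semidefinite programs and gives at most $K^{8K}$ candidates. The feasible Gram matrices in (2) form a bounded set, and independent uniform labels at the unpinned groups give a relative interior point. Standard methods therefore reach the stated accuracy in polynomial time.

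For a given candidate, fixing the ordering and ties of the at most $K^2$ block means turns (3) into a quadratic program. The total time is $K^{O(K^2)}$ times a polynomial in the size of the input.

Two restrictions in Theorem 1 cannot be removed. In the next statement, the rivals of $\mu$ are *all* real tables with a different structure and no larger $df$. With three factors, $df$ is the product of the three numbers of classes.

**Theorem 2:** Fix any $C'\ge1$ and either of the following families:

a) two-way tables with entries in $\{0,\dots,5\}$ and four classes per factor, which obey heredity for one given choice of reference levels;

b) additive three-way tables with entries in $\{0,\dots,3\}$ and two classes per factor.

Unless NP = RP, no randomized polynomial time procedure finds the structure with probability at least $1/2$, at noise level 1, for all designs and all tables in the family that are $1/4$-verifiable at noise level $C'$.

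Additive tables obey heredity for every choice of reference levels. Part b) therefore shows that the two-factor problem is special.

# 6 Discussion

For hereditary two-way tables with bounded $K$, finding the structure in polynomial time requires only a constant factor more signal than checking it with unlimited computation. This holds however the runs are distributed over the cells. Heredity enters because the mean of a run and the class of one of its levels determine the class of the other.

The result concerns what is possible in principle. The constants are large, the power $K^6$ has not been optimized, and no claim is made about performance in small experiments. The data splitting uses normality and a known variance. Removing these two assumptions would be of particular value for unreplicated designs.

# 7 Appendix

We begin with two lemmas for the link move. In the first, the projection onto circulations and the resulting variance bound are adapted from work on Eulerian sparsification by Jambulapati, Sachdeva, Sidford, Tian and Zhao (2024).

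**Lemma 1:** Consider a connected network on $n$ vertices and a ground vertex $o$, with oriented edges and conductances $w_e>0$. Put $\mathcal E(F)=\sum_ew_e|F(e^+)-F(e^-)|^2$. Suppose $f(v)^2\le g\,\mathcal E(f)$ for all $v$ and all real $f$ with $f(o)=0$. Let $\zeta_e$ be independent centered normal variables with standard deviations at most $\varsigma$, and let $\eta>0$. With probability at least $1-4n\exp\{-\eta^2/(8g\varsigma^2)\}$, all vector valued $F,G$ that vanish at $o$ satisfy

$$\Big|\sum_e\sqrt{w_e}\,\zeta_eJ_e\Big|\le\eta\Big\{\sqrt{\mathcal E(F)\mathcal E(G)}+\sum_ew_e|J_e|\Big\},\qquad J_e=\langle F(e^-),G(e^+)-G(e^-)\rangle .$$

**Proof:** Let $B_-$ and $B_+$ be the tail and head incidence matrices with the column of $o$ deleted. Put $B=B_+-B_-$, $\Omega=\mathrm{diag}(w)$ and $Q=B^T\Omega B$. The assumption says that $(Q^{-1})_{vv}\le g$. Write

$$\Omega^{1/2}\zeta=\Omega B\psi+\xi,\qquad \psi=Q^{-1}B^T\Omega^{1/2}\zeta,\qquad \xi=\Omega^{1/2}P\zeta,$$

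where $P=I-\Omega^{1/2}BQ^{-1}B^T\Omega^{1/2}$ is an orthogonal projection.

Each $\psi_v$ has variance at most $g\varsigma^2$. So $\max_v|\psi_v|\le\eta/2$ except with probability $2n\exp\{-\eta^2/(8g\varsigma^2)\}$. On this event, $\Omega B\psi$ contributes at most $\eta\sum w_e|J_e|$.

For every $\zeta$ we have $B^T\xi=0$, and hence $B_-^T\mathrm{diag}(\xi)B_-=B_+^T\mathrm{diag}(\xi)B_+$. This gives two expressions for one matrix:

$$X=Q^{-1/2}B_-^T\mathrm{diag}(\xi)BQ^{-1/2}=-Q^{-1/2}B^T\mathrm{diag}(\xi)B_+Q^{-1/2}.$$

Write $X=\sum_e\zeta_eX_e$. By the first expression, $X_e=\sum_{e'}P_{e'e}V_{e'}$ with $V_e=\sqrt{w_e}\,t_eb_e^T$. Here $t_e$ and $b_e$ are the $e$th columns of $Q^{-1/2}B_-^T$ and $Q^{-1/2}B^T$. Since $P$ is a projection and $|t_e|^2\le g$,

$$\sum_eX_e^TX_e=\sum_{e,e'}P_{ee'}V_e^TV_{e'}\preceq\sum_eV_e^TV_e\preceq g\sum_ew_eb_eb_e^T=gI .$$

The second expression gives $\sum_eX_eX_e^T\preceq gI$ in the same way. By the bound for Gaussian matrix series (Tropp, 2012, Theorem 1.5), these two inequalities imply $\Pr(\|X\|_{op}>\eta)\le2n\exp\{-\eta^2/(2g\varsigma^2)\}$. Finally, $|\sum_e\xi_eJ_e|\le\|X\|_{op}\sqrt{\mathcal E(F)\mathcal E(G)}$. ∎

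**Lemma 2:** Let $H$ have at most $q$ vertices and resistance diameter at most $\rho$. Let each vertex $v$ have a list of at most $K$ entries, including a true entry $z_v$. Suppose each edge $e$ has a partial matching $M_e$ between its two lists that contains the true pair. Suppose also that the excess $c_e(k,l)-c_e(z_{e^-},z_{e^+})$ is zero on $M_e$, and that off $M_e$ it is normal with mean at least $\gamma$ and standard deviation at most $\varsigma$. If the costs are independent across edges, the link move keeps the true labeling except with probability at most

$$16K^4q\exp\{-\gamma^2/(4096K^6\rho\varsigma^2)\}.$$

**Proof:** Consider any vectors that satisfy the constraints of (2), apart from the pin. Put

$$p_e(k,l)=\langle x_{e^-k},x_{e^+l}\rangle,\qquad S_e=\sum_{(k,l)\notin M_e}p_e(k,l),\qquad S=\sum_eS_e .$$

Each $p_e$ is a probability distribution with marginals $|x_{e^-k}|^2$ and $|x_{e^+l}|^2$.

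Pad every list to $2K$ entries with dummies whose vectors are zero. Extend $M_e$ to a permutation $\pi_e$ that pairs every unmatched real entry with a dummy. Form a network with vertices $(v,k,k')$, where $k\ne k'$. For each $e$, join $(e^-,k,k')$ to $(e^+,\pi_ek,\pi_ek')$ with conductance 1. Add an edge of conductance $1/\rho$ from $o$ to each $(v_0,k,k')$. There are at most $4K^2q$ vertices besides $o$.

For a real $f$ on this network with $f(o)=0$, let $\bar f(v)$ be the Euclidean norm of $f(v,\cdot,\cdot)$. Let $\mathcal E_1$ be the energy of $f$ on the lifted edges and $\mathcal E_2$ its energy on the ground edges. By the triangle inequality, the energy of $\bar f$ on $H$ is at most $\mathcal E_1$. Also $\bar f(v_0)^2=\rho\mathcal E_2$. Thus $\bar f(v)\le\sqrt{\rho\mathcal E_1}+\sqrt{\rho\mathcal E_2}$, and Lemma 1 applies with $g=2\rho$.

Take $F(v,k,k')=x_{vk}$ and $G(v,k,k')=x_{vk'}$. Since $\sum_k|x_{e^-k}-x_{e^+,\pi_ek}|^2=2S_e$,

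$$\mathcal E(F)=\mathcal E(G)=(2K-1)(2S+1/\rho).$$

On the ground edges $J=0$. On the lift of $e$ that starts at $(e^-,k,k')$, orthogonality gives $J=p_e(k,\pi_ek')\ge0$. These values sum to $S_e$ over the lifts of $e$. Each real pair $(k,l)\notin M_e$ corresponds to exactly one lift.

Fix $(k,l)$. For each $e$ at which this is a real pair outside $M_e$, put its centered excess on the corresponding lift. Set all other $\zeta$ to zero, and apply Lemma 1 with $\eta=\gamma/(16K^3)$. Now sum over the at most $K^2$ pairs. Outside an event of the stated probability, the centered part of the excess objective is at most $4K^3\eta(S+1/\rho)$ in absolute value, for all the vectors at once. Hence

$$\text{objective}(x)-\text{objective}(z)\ge\frac\gamma4\Big(3S-\frac1\rho\Big). \tag{4}$$

Let $f_v=|x_{vz_v}|^2$. A pair with exactly one true entry lies outside $M_e$, so $|f_{e^+}-f_{e^-}|\le S_e$. Integrating over the level sets of $f$, and using that every cut has at least $1/\rho$ edges, gives

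$$\max f-\min f\le\rho S. \tag{5}$$

When the root is pinned correctly, (4) shows that the computed solution has $S<1/(2\rho)$. Since $f_{v_0}=1$, (5) gives $f_v>1/2$ for all $v$, and rounding returns $z$. A labeling that agrees with $z$ on some groups but not on all has $S\ge1/\rho$ by (5), so by (4) it costs strictly more than $z$. Therefore $z$ is kept. ∎

### Proof of Theorem 1

**Proof of a):** Take $C^2=120C_1$, so that

$$s_\delta(\mu)^2\ge120K^4\Delta^2u. \tag{6}$$

If $\mu$ is constant its structure is always a candidate, and only the final paragraph on selection is needed. Until then, assume $\mu$ is not constant.

Labelings below take values in the true classes. Let $h(\phi)$ be the number of runs whose mean changes when $z$ is replaced by $\phi$. A labeling of a group is extended by $z$ outside that group. The associated table is within squared distance $K^2\Delta^2h(\phi)$ of $\mu$.

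**Claim 1:** *If $q>8K$ and $W<quL_q$, some light group has $h(\phi)\ge60K^2uL_q$ for every false entry $\phi$ of its list.*

Otherwise, choose a violating entry from each light group. This gives more than $q/2$ reassignments on disjoint sets. A reassignment that preserves the structure moves only whole classes, so at most $2K$ of them do so. The others form an admissible family of size $q'\ge q/4$, and $\log(q'/\delta)\ge L_q/2$. All their squared distances from $\mu$ are below $60K^4\Delta^2uL_q$. This contradicts (6).

**Claim 2:** *With $t=24C_0/u$, the sum of $e^{-th(\phi)}$ over all labelings is at most $2K^{8K}$.*

We use the random cluster representation of Fortuin and Kasteleyn (1972). Draw two independent samples of runs, each containing every run independently with probability $1-e^{-t/2}$. Call a labeling *compatible* if it changes the mean of no sampled run. The sum in the claim is the expected number of compatible labelings.

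By heredity, a compatible labeling of a connected component of the sample is determined by its value at one level. The number of compatible labelings is thus a product over components of factors between 1 and $K$. Define a *repair* to be either adding one run to the sample or requiring one level to have its true label. A repair preserves the product form and divides the count by at most $K^2$.

Now imitate Step 3 without data. Each group will be connected by the sampled or added runs used in forming it. Its list consists of the labelings compatible with those runs, so it has at most $K$ entries and contains $z$.

At a link move, inspect the first sample on the edges of $H$, and add the fewest edges of $H$ needed to connect it. To bound their number, generate the sample by giving each edge a unit exponential clock and stopping at time $t/2$, a standard device in network reliability. While there are $j\ge2$ components, at least $j/(2\rho)$ edges join different components. So $j-1$ is dominated by a pure death process with rate $1/(2\rho)$ per individual. The number $Y_q$ of repairs is therefore dominated by a binomial variable with parameters $q$ and $e^{-t/(4\rho)}\le q^{-6}$. It follows that $E K^{2Y_q}\le\exp(K^2q^{-5})\le\exp(q^{-2})$.

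At a settle move, choose the group given by Claim 1. Inspect the second sample on the runs that meet this group and are not open. Each false entry changes at least $(60K^2-4)uL_q\ge uL_q$ of these runs. If some false entry changes none that is sampled, make one repair by fixing a level of the group. This happens with probability at most $Kq^{-12}$, so again $EK^{2Y_q}\le\exp(q^{-2})$.

No run is inspected twice in the same sample, so these bounds hold conditionally on the past. Since $q$ decreases at each move and exceeds 16, the total number $Y$ of repairs satisfies $EK^{2Y}\le e^{1/16}$. By induction over the moves, a labeling that is compatible after the repairs equals $z$ on every settled group, and it belongs to the list of each remaining group. There are at most $K^{8K}$ such labelings. Before the repairs there were at most $K^{8K+2Y}$, which proves the claim.

*The true template.* Let $R$ be $T$ rounded to the nearest multiples of $\Delta/4$. A constant table equal to an entry of $\mu$ is a rival, so $NK^2\Delta^2\ge s_\delta(\mu)^2\log(1/\delta)$. By (6), the average of $y'$ is within $K\Delta/2$ of its expectation except with probability $\delta/8$. On this event $R$ is among the templates. We analyze Step 3 for this nonrandom $R$, without conditioning on that event.

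Rounding preserves both ties and distinctness. If a labeling leaves the mean of a run unchanged, its cost is unchanged. Otherwise the template entry changes by some $r$ with $3\Delta/4\le|r|\le(K-3/4)\Delta$. The excess cost is $r^2-2r(\beta+\epsilon'_e)$, where $|\beta|\le\Delta/8$ is the rounding error and $\epsilon'_e\sim N(0,2\sigma^2)$. Its mean lies in $[\gamma,3K^2\gamma]$, and its standard deviation is at most $\varsigma=3K\Delta\sigma$. Put

$$\Lambda=\gamma^2u/\varsigma^2=C_1K^6/81 .$$

Let $D(\phi)$ be the excess cost of $\phi$ over $z$, summed over all runs. For $x>0$, the normal tail bound gives

$$\Pr\{D(\phi)<\gamma h(\phi)/2-x\}\le\exp\Big\{-\frac{\gamma^2h(\phi)}{8\varsigma^2}-\frac{\gamma x}{2\varsigma^2}\Big\}.$$

For large $C_1$ we have $\gamma^2/(8\varsigma^2)\ge t$. By Claim 2, except with probability $2K^{8K}\delta^{\Lambda/2}\le\delta/8$,

$$D(\phi)\ge\gamma h(\phi)/2-\gamma u\log(1/\delta)\quad\text{for all }\phi. \tag{7}$$

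*The moves.* Call a state *correct* if all settled labels are true and every list contains the true labeling. A run that has ceased to be open never becomes open again, and earlier moves have not used the responses of the currently open runs. Given the history, those responses therefore have their original distribution. Correctness is determined by the history. Consider a correct state with $q$ groups.

At a link move, let $M_e$ be the pairs of list entries that leave the mean of $e$ unchanged. This is a partial matching, because $T$ has no repeats within a row or column and the entries of a list disagree at every level. By Lemma 2, the next state is incorrect with conditional probability at most

$$16K^4q\,(\delta/q)^{\Lambda/(4096C_0K^6)}\le\delta/q^2,$$

for large $C_1$.

At a settle move, let $D_0(\phi)$ be the part of $D(\phi)$ that comes from open runs, where $\phi$ is an entry of a light group. Its conditional mean is at most $12K^2\gamma uL_q$, and its conditional variance is at most $4uL_q\varsigma^2$. Except with conditional probability $Kq(\delta/q)^{\Lambda/8}\le\delta/q^2$, all such entries satisfy $D_0(\phi)\le(12K^2+1)\gamma uL_q$. If (7) also holds, then

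$$\text{score}(\phi)-\text{score}(z)=D(\phi)-D_0(\phi)\ge\gamma h(\phi)/2-13K^2\gamma uL_q .$$

A light group whose best entry is false thus has margin at most $13K^2\gamma uL_q$. The group of Claim 1 has margin at least $17K^2\gamma uL_q$. The group with the largest margin is therefore settled correctly.

Summing over the move at which a first error occurs, the true structure is a candidate except with probability at most $\delta/8+\delta/8+\sum_{q>16}\delta/q^2<\delta/2$.

*Selection.* Condition on $y'$, and let $\epsilon''$ be the error vector of $y''$. The logarithm of the number of candidates is at most a universal multiple of $K^3$. For each candidate, the vectors $(\nu_e-\mu_e)_e$ lie in a fixed space of dimension at most $K^2+1$. By a chi-squared tail bound, for large $C_1$ the projections of $\epsilon''$ on all these spaces have squared length below $\lambda/2$, except with probability $\delta/2$. On this event, every $\nu$ considered in (3) satisfies

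$$\sum_e(y_e''-\nu_e)^2-\sum_e(y_e''-\mu_e)^2>\tfrac12\|\nu-\mu\|^2-\lambda .$$

Thus $\mu$ has a smaller value of (3) than any such $\nu$ with larger $df$. It also has a smaller value than any such rival, since (6) gives $\|\nu-\mu\|^2\ge s_\delta(\mu)^2\log(1/\delta)\ge2K^2\lambda$. If the true structure is a candidate, the minimizer therefore has that structure.

**Proof of b):** We use the usual second moment argument for a mixture. Let $\nu_1,\dots,\nu_q$ be admissible. Let $\theta_k$ be the vector of values of $(\nu_k-\mu)/\sigma$ over the runs, and put $r=\max_k|\theta_k|$. Verifiability implies $r>0$.

A run involves two levels, so at most two of the $\theta_k$ are nonzero at any run. The numbers $x_{kl}=\sum_e|\theta_{ke}\theta_{le}|$ therefore satisfy $x_{kl}\le r^2$ and $\sum_{k,l}x_{kl}\le2qr^2$. By convexity, the chi-squared divergence of the uniform mixture of the rivals from $\mu$ obeys

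$$\chi^2=\frac1{q^2}\sum_{k,l}\big(e^{\langle\theta_k,\theta_l\rangle}-1\big)\le\frac{e^{r^2}-1}{q^2r^2}\sum_{k,l}x_{kl}\le\frac2q\big(e^{r^2}-1\big).$$

The test rejects with probability at most $\delta$ under $\mu$ and at least $1-\delta$ under the mixture. The Cauchy–Schwarz inequality gives $\chi^2\ge(1-2\delta)^2/\delta\ge1/(4\delta)$. Hence

$$r^2\ge\log\{1+q/(8\delta)\}\ge\tfrac14\log(q/\delta),$$

because $(1+x/8)^4\ge x$ for $x\ge4$. Taking the infimum over families proves b). ∎

### Proof of Proposition 1

In an admissible family with $q\ge2$, each reassignment is on a proper subset $U$ of the levels, and $q\le a+b$. By heredity, every run with exactly one level in $U$ changes its mean by at least $\Delta$. If the entries of $T$ are distinct, this holds for every run that meets $U$. In either case the squared distance from $\mu$ is at least $\Delta^2d$.

For $q=1$, suppose $\nu\in\mathcal H$ has $df(\nu)\le df(\mu)$ and $\|\nu-\mu\|^2<\Delta^2\min(m,d)/4$. We show that $\nu$ is not a rival. If $\nu$ merged two levels of $I$ from different true classes, the squared distance would be at least $m\Delta^2/2$. The same holds for $J$. The bound on $df$ now forces $\nu$ to have the same numbers of classes as $\mu$, with a labeling $\phi$ that equals $z$ on $I\cup J$ after renaming.

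Each block has at least $m$ runs in $I\times J$, so the two collapsed tables differ by less than $\Delta/2$ in every entry. Fewer than $d$ runs have $|\nu_e-\mu_e|\ge\Delta/2$. On all other runs, $|T(\phi_i,\phi_j)-T(z_i,z_j)|<\Delta$, so these two entries are equal.

If $d$ is the edge connectivity, these other runs connect all levels, and heredity propagates $\phi=z$ from $I\cup J$. In the case of distinct entries they meet every level, and $\phi=z$ follows directly. ∎

### Proof of Theorem 2

Unless NP = RP, no randomized polynomial time algorithm finds the satisfying assignment of every uniquely satisfiable formula (Valiant and Vazirani, 1986). In each part we construct a design with three properties:

1. The means of the observed cells are integers computable from the formula.
2. The true structure reveals the satisfying assignment.
3. Every rival differs from $\mu$ by at least $1/2$ in some observed cell.

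Replicate each observed cell polynomially often. By property 3, the test that accepts when all cell averages are within $1/4$ of $\mu$ verifies $\mu$ at noise level $C'$. By property 1, the data can be simulated without knowing the assignment. A procedure as in the theorem would then find the assignment.

**Proof of a):** Satisfiability has a polynomial reduction to 3-coloring that preserves solutions one to one, with colorings counted up to permutation of the colors (Barbanchon, 2004). Take the resulting uniquely colorable graph. Give each factor four anchor levels $0,1,2,3$, one in each class, and one level for each vertex, whose class is its color. Set $T(k,0)=T(0,k)=k+2$, and $T(k,l)=1\{k=l\}$ for $k,l\ge1$. Heredity holds when the anchors 0 are the reference levels.

Observe the 16 anchor cells, the cell $(v,v)$ with mean 1 for each vertex, and the cell $(v,v')$ with mean 0 for each edge. For one edge $(v_1,v_2)$, also observe the cells $(v_1,1)$ and $(v_2,2)$ with mean 1.

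Suppose a table with $df\le16$ is within less than $1/2$ of all these means. It must separate the anchors, so every level shares a class with an anchor. By integrality, these classes reproduce the observed means exactly through $T$. They therefore give a proper coloring in which $v_1$ and $v_2$ have colors 1 and 2. That coloring is unique, so the table has the true structure.

**Proof of b):** Convert the formula to clauses that each require exactly one of three literals to be true. A gate $g=x\wedge y$ is expressed by the clauses $(g,p,\neg x)$, $(g,p',\neg y)$ and $(p,p',p'')$, which determine the new variables uniquely. The clause $(g,\neg g,\neg g)$ forces an output $g$ to be true. Uniqueness of the solution is preserved.

Give each factor anchor levels 0 and 1, with those truth values, and one level for each literal. The mean of a cell is the sum of its three truth values. Observe the eight anchor cells and the cell of each clause, which has mean 1. For each literal and each ordered pair of factors, also observe the cell with that literal in the first factor, its negation in the second and anchor 0 in the third. It has mean 1.

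Suppose a table with $df\le8$ is within less than $1/2$ of all these means. As before, it separates the anchors and assigns truth values that reproduce the means exactly. The last family of cells forces the copies of each literal to agree and opposite literals to disagree. The clause cells then force the unique solution, so the table has the true structure. ∎
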